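# Identifying the peaks of a density under an unrestricted background

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population made of Gaussian peaks and an unrestricted background can be split into these two parts in infinitely many ways. We ask whether the peaks, including their number, become identifiable when the background is given as little mass as possible. For every differentiable density on the line, the answer is yes. There is exactly one heaviest Gaussian location mixture below the density, and unless it is the whole density, it consists of isolated peaks. The proof rests on a maximum principle for a forward and a backward solution of the heat equation. One convex corner can destroy uniqueness, and both conclusions fail in the plane. A linear program estimates the decomposition consistently. Finally, $J$ generating peaks are recovered exactly, whatever their weights and separation, when the nearby background consists of bumps of width at most $c/\sqrt J$. This order is sharp.

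## 1 Introduction

Heterogeneous data are often summarized by a few parametric peaks, with everything else treated as background. Barua and Basu (2025) study this summary through a model with an unknown number $J$ of peaks. For Gaussian peaks of known width, it reads
$$
f(y)=\sum_{j=1}^J\alpha_j\,\phi(y-\theta_j)+\Big(1-\sum_{j=1}^J\alpha_j\Big)f_{\rm bg}(y),\tag{1}
$$
where $\phi$ is the standard normal density and $f_{\rm bg}$ is unrestricted. They extract the peaks one at a time by a kernel EM algorithm. Since any part of a peak can be moved into $f_{\rm bg}$, the density $f$ does not determine the representation (1). Their consistency theorems assume that the kernel estimate converges to the intended background (Assumptions 3 and 11 there). We ask whether $f$ itself singles out its peaks once the background mass is made minimal.

For one *known* component, this convention is standard (Blanchard, Lee and Scott 2010; Patra and Sen 2016). For a general model, the minimal mass is the mixture index of fit of Rudas, Clogg and Lindsay (1994). The work closest to ours is Arias-Castro and Jiang (2021), who extract the largest symmetric, monotone or log-concave part of a density. In their first two cases, uniqueness comes from an explicit pointwise largest minorant. Gaussian mixtures have no such minorant in general, and we know of no earlier uniqueness result for this class. The "largest Gaussian component" of Kim and Sen (2026) is a different object, a convolution factor.

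A second related literature concerns the nonparametric maximum likelihood estimator. It can be taken discrete (Lindsay 1983). For Gaussian mixtures it is unique on the line (Lindsay and Roeder 1993), and unique for almost every data set in any dimension (Wang 2026). Like Wang, we use the fact that two solutions must agree in both value and slope at certain points. Those arguments, however, involve finitely many observations and atoms. In our problem both the peaks and the active constraints can be infinite in number, as they are for a Cauchy density.

Our main result is that the minimal background identifies the peaks for every continuous density without a convex corner. No assumption on tails, separation or the number of peaks is needed. We also show that the peaks are isolated unless the background vanishes, a dichotomy analogous to that of Rose (1994) in rate-distortion theory. Statistically, we obtain (i) a strongly consistent estimator, (ii) consistent selection of the number of peaks under a tail condition, and (iii) a condition of sharp order under which the identified peaks are those that generated the data.

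## 2 Identifying and estimating the peaks

Let $f$ be a continuous probability density on $\mathbb R$. Let $\mathcal C$ be a closed interval of admissible locations, possibly the whole line. For a measure $\mu$, write
$$q_\mu(y)=\int\phi(y-\theta)\,\mu(d\theta).$$
Define
$$
\mathcal M(f)=\{\mu\ge0\text{ on }\mathcal C:\ q_\mu\le f\},\qquad \Pi(f)=\sup_{\mu\in\mathcal M(f)}\mu(\mathbb R).
$$
We call $\mu\in\mathcal M(f)$ *maximal* if its mass is $\Pi(f)$. Its background $f-q_\mu$ then has the least possible mass, $1-\Pi(f)$. We do not require $\mu$ to be discrete. In particular, when $\mathcal C=\mathbb R$, Gaussian components of any variance at least one are allowed to compete.

### 2.1 Discreteness and uniqueness

**Theorem 1 (Discreteness).** *A maximal measure exists. If $\Pi(f)=1$, then $f=q_\mu$ for a unique $\mu$. If $\Pi(f)<1$, then all maximal measures are carried by one set that has finitely many points in each bounded interval. If $\mu$ is maximal and $f-q_\mu$ has only $m<\infty$ zeros, then $\mu$ has at most $m+1$ atoms.*

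Thus, when $\mathcal C$ is compact and some background is needed, the finite form (1) arises without being imposed.

**Condition 1 (No convex corners).** For every $y\in\mathbb R$,
$$\liminf_{s\downarrow0}\frac{f(y+s)+f(y-s)-2f(y)}{s}\le0.$$

Every differentiable density satisfies this condition, and so does the Laplace density.

**Theorem 2 (Identifiability).** *Under Condition 1 there is exactly one maximal measure.*

We denote it by $\mu_f$. The proof uses a dual measure $\nu$ such that $q_\nu=1$ at the peaks and the minimal background vanishes on the support of $\nu$. The following lemma is then applied to the difference of two maximal measures.

**Lemma 1.** *Let $\nu$ be a locally finite positive measure and $\sigma\ne0$ a finite signed measure. Suppose that $q_\nu=1$ holds $|\sigma|$-almost everywhere and that $q_\sigma=0$ on $\operatorname{supp}\nu$. Then $q_\sigma$ has a simple zero in $\operatorname{supp}\nu$.*

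If $\nu$ has $m$ atoms, this follows by counting. The function $q_\nu-1$ has at most $2m$ zeros, so $\sigma$ has at most $2m$ atoms, and $q_\sigma$ has at most $2m-1$ zeros with multiplicity. The count succeeds by a margin of one and says nothing when $m=\infty$. We instead run the heat equation forward from $\sigma$ and backward from $\nu$. The simple zero appears at an extremum of a potential built from the two solutions.

### 2.2 Consistency and large sample properties

Let $Y_1,\dots,Y_n$ be i.i.d. from $f$, with empirical measure $P_n$. Following the neighborhood principle of Donoho (1988), we maximize the mass over all mixtures that the data do not rule out. Put $\varepsilon_n=2\sqrt{\log(32n^4)/n}$. Let $\mathcal M_n$ consist of the measures $\mu\ge0$ on $\mathcal C$ of mass at most one such that
$$
\int_I q_\mu\le\big(\sqrt{P_n(I)}+\varepsilon_n\big)^2\quad\text{for every interval }I.\tag{2}
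$$
Let $\hat\Pi_n$ be the supremum of the mass over $\mathcal M_n$. Let $\hat\mu_n\in\mathcal M_n$ have mass at least $\hat\Pi_n-1/n$.

**Theorem 3.** *For every $n$, $\Pr\{\hat\Pi_n\ge\Pi(f)\}\ge1-n^{-2}$. Under Condition 1, almost surely, $\hat\Pi_n\to\Pi(f)$ and $\hat\mu_n\to\mu_f$ weakly.*

In particular, $1-\hat\Pi_n$ is a lower confidence bound for the background mass in every representation (1) with locations in $\mathcal C$.

### 2.3 Estimation algorithm

The peaks are fitted jointly and then read off one at a time.

> **Algorithm 1 (Peak extraction with minimal background).**
> 1. Compute $\hat\mu_n$. Set $\rho\leftarrow\hat\mu_n$ and $r_n=1/\log n$.
> 2. While some $x$ has $\rho([x-r_n,x+r_n])\ge r_n$, choose such an $x$ and put $U=[x-3r_n,x+3r_n]$. Output
> $$\hat\alpha=\rho(U),\qquad\hat\theta=\hat\alpha^{-1}\int_U\theta\,d\rho,$$
> and replace $\rho$ by its restriction to $U^c$.

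**Condition 2 (Heavy-tailed background).** The interval $\mathcal C$ is compact with positive length. The density $f$ is positive and $C^2$, and $f(y)>\sup_{\theta\in\mathcal C}\phi(y-\theta)$ for all large $|y|$.

**Theorem 4.** *Under Condition 2, $\mu_f=\sum_{j=1}^J\alpha_j\delta_{\theta_j}$ with $J<\infty$, distinct $\theta_j$ and $\alpha_j>0$. Almost surely, Algorithm 1 returns exactly $J$ peaks for all large $n$. There is $\kappa=\kappa(f,\mathcal C)>0$ such that, almost surely and after relabeling,*
$$
\max_{j\le J}\big(|\hat\alpha_j-\alpha_j|+|\hat\theta_j-\theta_j|\big)=O(n^{-\kappa}),\qquad
\hat\Pi_n-\Pi(f)=O\big((\log n/n)^{2/5}\big).
$$

**Notes on practical usage.** Step 1 is a linear program in $\mu$. It suffices to impose (2) on the $O(n^2)$ open intervals whose endpoints are observations or $\pm\infty$. The constant in $\varepsilon_n$ is conservative. The target is also sensitive to the chosen peak width: if $f$ has lighter tails than every translate of $\phi$, then $\Pi(f)=0$.

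## 3 Recovering the generating components

Suppose now that the data come from (1), with $\theta_1<\dots<\theta_J$ in $\mathcal C$, $\alpha_j>0$, $\sum_j\alpha_j<1$ and $f_{\rm bg}$ continuous. Write $\mu_0=\sum_j\alpha_j\delta_{\theta_j}$. No rule can recover $\mu_0$ for every background, since the background may itself contain a peak. The minimal background rule does remove both narrow spikes and distant outliers, of any total mass. Call a connected component of $\{f_{\rm bg}>0\}$ a *bump*.

**Condition 3.** One of the following holds, and defines the interval $K$.

(i) $\mathcal C$ is compact, and $K=\mathcal C$.

(ii) The zero set of $f_{\rm bg}$ is unbounded above and below, and $K=[\theta_1,\theta_J]$.

**Theorem 5 (Exact recovery).** *There is an absolute constant $c>0$ with the following property. Under Condition 3, suppose that every bump that comes within distance $8\sqrt J$ of $K$ has length at most $c/\sqrt J$. Then $\mu_0$ is the unique maximal measure.*

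*For every $J\ge2$, this statement is false with $c=4$, even for a background consisting of one smooth bump.*

The bumps may be adjacent, arbitrarily tall, and placed on top of the peaks. The peaks may be arbitrarily close together and need not carry most of the mass. The theorem is a Gaussian mixture analogue of the exact removal of sparse noise from band-limited signals (Donoho and Logan 1992).

## 4 Conclusion

For Gaussian peaks on the line, minimizing the background turns (1) into a decomposition determined by the density. Discreteness is automatic whenever a background is needed, and uniqueness can fail only in the presence of a convex corner. The decomposition can be estimated consistently, and it agrees with the generating one under the condition of Theorem 5. We do not obtain a limit distribution, and we do not claim that the rates in Theorem 4 are optimal.

## 5 Examples

The following examples are exact calculations, with unrestricted locations.

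### 5.1 Univariate densities

**A diffuse minority.** Barua and Basu use $0.6N(10,1)+0.4N(20,16)$ to illustrate an exchange of roles between peak and background. Here $\mu_f=0.6\,\delta_{10}+0.4N(20,15)$, whose only atom is the intended peak.

**Why the peaks are fitted jointly.** Let $f=q_\mu$ and let $x$ be a global mode. The posterior mean of $\theta$ given $Y=x$ is $x$, so Jensen's inequality gives
$$f(x+s)=f(x)e^{-s^2/2}\,\mathbb E[e^{s(\theta-x)}\mid Y=x]\ge f(x)e^{-s^2/2}.$$
A single peak at $\theta$ below $f$ has weight at most $f(\theta)/\phi(0)$. Hence a heaviest single peak sits at a mode and touches $f$ there. Once it is subtracted, no further peak fits. Exact greedy subtraction therefore stops after one step, although $\Pi(f)=1$.

**Infinitely many peaks.** A Cauchy density does not extend to an entire function, so $\Pi(f)<1$. A small peak fits below it at every location, so Lemma 2 below gives $q_\nu\ge1$ on $\mathbb R$. This forces $\operatorname{supp}\nu$ to be unbounded. Thus $q_{\mu_f}$ touches $f$ at arbitrarily distant points, which requires infinitely many peaks.

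**A convex corner.** Let $f(y)=C\max\{\phi(y+1),\phi(y-1)\}$. The tails force every $\mu\in\mathcal M(f)$ to be supported in $[-1,1]$. Therefore
$$\phi(1)\mu(\mathbb R)\le q_\mu(0)\le C\phi(1).$$
Every measure $C\{\alpha\delta_{-1}+(1-\alpha)\delta_1\}$ with $0\le\alpha\le1$ is maximal. Condition 1 cannot be weakened to Lipschitz continuity.

### 5.2 A bivariate density

Let $\omega$ be uniform on the unit circle, and use the standard bivariate normal kernel. Then $q_\omega(y)\propto e^{-|y|^2/2}I_0(|y|)$, where $I_k$ is the modified Bessel function. Consider the real analytic density
$$f(y)=C\,q_\omega(y)\Big(1+\frac{|y|^2}{1+|y|^2}\Big).$$
Since $I_0(r)=o(e^r)$, every $\mu\in\mathcal M(f)$ is supported in the unit disc and has no atom on the circle. The constraint at $y=0$ bounds its mass by $C$, with equality only for measures on the circle. Thus $C\omega$ is maximal, and every maximal measure is atomless.

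Moreover, $I_2(r)/I_0(r)$ is bounded by a multiple of $r^2/(1+r^2)$. Hence $C(1+\epsilon\cos2\varphi)\,\omega(d\varphi)$ is also maximal for small $\epsilon$. Discreteness and uniqueness both fail.

## Proofs and supporting results

### Proof of Lemma 1

The potential $H$ below is of the kind used in binary Darboux transformations (Matveev and Salle 1991). The description of multiple zeros by Hermite polynomials is the classical device of Sturm; see Angenent (1988).

Put $g=q_\sigma$ and $S=\operatorname{supp}\nu$. Gaussian convolution is injective, so $g$ is a nonzero entire function. Hence $S$ has no finite accumulation point. Let $\phi_t$ be the $N(0,t)$ density, and define
$$
u(t,\cdot)=\phi_t*\sigma\quad(t>0),\qquad v(t,\cdot)=\phi_{1-t}*\nu,\quad w=v-1\quad(0<t<1).
$$
Choose $z$ with $q_\nu(z)=1$. For $(t,x)$ in a compact subset of $(0,1)\times\mathbb C$, the kernel $\phi_{1-t}(x-y)$ and each of its derivatives are bounded by a multiple of $\phi(y-z)$. Thus $u$ and $w$ are smooth, entire in $x$, and satisfy
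$$u_t=\tfrac12u_{xx},\qquad w_t=-\tfrac12w_{xx}.$$
Neither vanishes identically at any time. For $w$, this would make $\nu$ Lebesgue measure, by uniqueness of Laplace transforms.

**The potential.** For $0<t<1$ set
$$H(t,x)=\int_{-\infty}^xu(t,x')\,w(t,x')\,dx'.$$
By the hypotheses, $\Gamma(d\theta,dy)=\phi(y-\theta)\,\sigma(d\theta)\,\nu(dy)$ is a finite signed measure with marginals $\sigma$ and $0$. We have
$$\phi_t(x-\theta)\phi_{1-t}(x-y)=\phi(y-\theta)\,p_t(x;\theta,y),$$
where $p_t(\cdot\,;\theta,y)$ is the $N((1-t)\theta+ty,\ t(1-t))$ density. Using the two marginals,
$$
uw=\int\{p_t(x;\theta,y)-\phi_t(x-\theta)\}\,d\Gamma,\qquad
uv=\int\{p_t(x;\theta,y)-\phi_{1-t}(x-y)\}\,d\Gamma.\tag{3}
$$
In particular, $H$ is well defined. Its derivatives are
$$H_x=uw,\qquad H_t=\tfrac12(u_xw-uw_x).\tag{4}$$
The second identity holds for each pair of Gaussian kernels, and for a kernel paired with a constant. It passes to the mixtures by integrating over a compact time interval and using Fubini's theorem with the domination above.

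**Boundary values.** The $L^1$ distance between $p_t(\cdot\,;\theta,y)$ and $\phi_t(\cdot-\theta)$ equals that between $N(\sqrt t(y-\theta),1-t)$ and $N(0,1)$. It is at most 2 and tends to zero as $t\downarrow0$. By (3) and dominated convergence, $H(t,\cdot)\to0$ uniformly as $t\downarrow0$.

Likewise $\|uv(t,\cdot)\|_1\to0$ as $t\uparrow1$, while $u(t,\cdot)\to g$ in $L^1$. Hence $H(t,x)\to-\int_{-\infty}^xg$ uniformly in $x$ as $t\uparrow1$.

Finally, fix $(\theta,y)$. The difference of the distribution functions of $p_t(\cdot\,;\theta,y)$ and $\phi_t(\cdot-\theta)$ tends to zero as $|x|\to\infty$, uniformly in $t$. By dominated convergence, so does $H$.

Thus $H$ extends continuously to $[0,1]\times\mathbb R$, vanishes at $t=0$ and at infinity, and is not identically zero. So $|H|$ attains its maximum at some $(t_0,x_0)$ with $t_0>0$. The function $H-H(t_0,x_0)$ then does not change sign.

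**Local expansions.** Let $\mathrm{He}_k$ be the monic Hermite polynomial for the weight $\phi$. Its $k$ zeros are real, simple and symmetric about zero. Let $\mathrm{He}_k^+$ be obtained by replacing its coefficients by their absolute values.

Write $u(t_0,x)=A(x-x_0)^a+\cdots$ with $A\ne0$ and $a\ge0$. Along the parabola $(t_0-s^2,\ x_0+s\xi)$, as $s\downarrow0$, Taylor's formula and the heat equation give
$$
u=As^a\,\mathrm{He}_a(\xi)+O(s^{a+1}),\qquad u_x=As^{a-1}\mathrm{He}_a'(\xi)+O(s^a).\tag{5}
$$
By (4), along the same parabola,
$$\frac{dH}{ds}=-s\,u_xw+s\,uw_x+\xi\,uw.\tag{6}$$
When $t_0=1$, the part of $\nu$ outside $\{x_0\}$ lies at a positive distance from $x_0$. It contributes $O(s^k)$ to $v$ and $v_x$ for every $k$, again by domination with $\phi(y-z)$.

**Case 1: $t_0<1$, or $t_0=1$ and $x_0\notin S$.** If $t_0<1$, write $w(t_0,x)=B(x-x_0)^b+\cdots$ with $B\neq0$. If $t_0=1$, put $B=-1$ and $b=0$. In both situations,
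$$H_x(t_0,x)=AB(x-x_0)^{a+b}(1+o(1)).$$
An extremum requires $a+b$ to be odd, and $H(t_0,x)-H(t_0,x_0)$ then has the sign of $AB$ for small $x-x_0\ne0$. We show that the opposite sign also occurs.

Suppose $a\ge1$, and let $\xi$ be the largest zero of $\mathrm{He}_a$. Along the parabola,
$$w=Bs^b\,\mathrm{He}_b^+(\xi)+O(s^{b+1}),\qquad w_x=O(s^{b-1}).$$
So (5) and (6) give
$$\frac{dH}{ds}=-AB\,\mathrm{He}_a'(\xi)\,\mathrm{He}_b^+(\xi)\,s^{a+b}+O(s^{a+b+1}).$$
Here $\mathrm{He}_a'(\xi)>0$. Also $\mathrm{He}_b^+(\xi)>0$, because either $\xi>0$, or $a=1$, $\xi=0$ and $b$ is even. Thus $H-H(t_0,x_0)$ takes the sign of $-AB$.

Suppose $a=0$. Then $b\ge1$, so $t_0<1$. Follow instead the parabola $(t_0+s^2,\ x_0+s\xi)$, where $\xi$ is the largest zero of $\mathrm{He}_b$. On it, $w=O(s^{b+1})$ and $w_x=Bs^{b-1}\mathrm{He}_b'(\xi)+O(s^b)$. Therefore
$$\frac{dH}{ds}=s\,u_xw-s\,uw_x+\xi\,uw=-AB\,\mathrm{He}_b'(\xi)\,s^b+O(s^{b+1}),$$
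which again has the sign of $-AB$. Case 1 is impossible.

**Case 2: $t_0=1$ and $x_0\in S$.** Now $a\ge1$, since $g(x_0)=0$. With $B=\nu(\{x_0\})>0$, we have $w=Bs^{-1}\phi(\xi)+O(1)$ and $w_x=O(s^{-2})$. For any zero $\xi$ of $\mathrm{He}_a$, (5) and (6) give
$$\frac{dH}{ds}=-AB\,\mathrm{He}_a'(\xi)\,\phi(\xi)\,s^{a-1}+O(s^a).$$
If $a\ge2$, two consecutive zeros of $\mathrm{He}_a$ give opposite signs, which is impossible at an extremum. Hence $a=1$, and $x_0\in S$ is a simple zero of $g$. ∎

### A duality lemma

Let $T$ be the smallest closed interval that supports every member of $\mathcal M(f)$. Write $\Pi=\Pi(f)$.

**Lemma 2.** *Suppose $T$ has nonempty interior $T^\circ$. There is a locally finite measure $\nu\ge0$ such that $q_\nu\ge1$ on $T$, $q_\nu<\infty$ on $T^\circ$, and $\int f\,d\nu\le\Pi$. The map $q_\nu:T\to[1,\infty]$ is continuous. Every maximal $\mu$ is carried by*
$$Z=\{\theta\in T:q_\nu(\theta)=1\}$$
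*and satisfies $q_\mu=f$ on $\operatorname{supp}\nu$.*

*Proof.* Let $L=[\theta',\theta'']\subset T^\circ$. By convexity of $\mathcal M(f)$, some $\mu\in\mathcal M(f)$ charges both $(-\infty,\theta'-\epsilon)$ and $(\theta''+\epsilon,\infty)$ for some $\epsilon>0$. For $\theta\in L$,
$$\frac{f(y)}{\phi(y-\theta)}\ge\int e^{(t-\theta)y-(t^2-\theta^2)/2}\,\mu(dt)\ge c_Le^{\epsilon|y|},\qquad c_L>0.$$
So $f>0$, and $k(\theta,y)=\phi(y-\theta)/f(y)$ extends continuously to $T^\circ\times[-\infty,\infty]$, with value zero at $y=\pm\infty$.

For a probability measure $\rho$ on $L$, the measure $\rho/\max_y\int k(\theta,y)\,\rho(d\theta)$ belongs to $\mathcal M(f)$. This maximum is therefore at least $1/\Pi$. The minimax theorem for a continuous payoff on compact spaces gives a probability measure $\lambda_L$ on $[-\infty,\infty]$ with
$$\int k(\theta,y)\,\lambda_L(dy)\ge1/\Pi\qquad(\theta\in L).$$
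Let $L$ increase to $T^\circ$, and take a weak limit point $\lambda$. The inequality holds for $\lambda$ on all of $T^\circ$. Put $\nu(dy)=\Pi\,\lambda(dy)/f(y)$ on $\mathbb R$. Then $\int f\,d\nu\le\Pi$ and $1\le q_\nu<\infty$ on $T^\circ$.

In the formula $q_\nu(\theta)=e^{-\theta^2/2}\int e^{\theta y}\phi(y)\,\nu(dy)$, apply monotone convergence on one half-line and dominated convergence on the other. This gives continuity up to any finite endpoint of $T$, so $q_\nu\ge1$ there too. For maximal $\mu$,
$$\Pi=\mu(\mathbb R)\le\int q_\nu\,d\mu=\int q_\mu\,d\nu\le\int f\,d\nu\le\Pi.$$
Equality throughout, together with continuity of $f-q_\mu$, proves the last assertion. ∎

### Proof of Theorem 1 (Discreteness)

**Existence.** Every positive measure satisfies
$$\mu(|\theta|>R)\le2\int_{|y|>R}q_\mu.\tag{7}$$
So $\mathcal M(f)$ is tight. It is weakly closed, and its members have mass at most one. Hence a maximal measure exists. If $\Pi=1$, then $q_\mu=f$, which determines $\mu$. If $T$ is empty or a point, the maximal measure is unique and has at most one atom. Assume from now on that $\Pi<1$ and $T^\circ\ne\emptyset$.

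**No accumulation.** Suppose that $Z$ has a finite accumulation point $z$, possibly an endpoint of $T$. By reflection, assume that points $z_i\in Z$ increase strictly to $z$. Continuity gives $q_\nu(z)=1$. Let $\gamma$ be the image of the probability measure $\phi(y-z)\nu(dy)$ under $y\mapsto y-z$. Then
$$M(s)=\int e^{sx}\gamma(dx)=e^{s^2/2}q_\nu(z+s)$$
is finite on $[z_1-z,0]$ and equals $e^{s^2/2}$ at each $z_i-z$.

By Rolle's theorem, for each $k$, the $k$th derivatives of $M$ and $e^{s^2/2}$ agree along a sequence increasing to zero. As $s\uparrow0$, we have $M^{(k)}(s)\to\int x^k\,d\gamma$, by monotone convergence on $x\ge0$ and dominated convergence on $x<0$. So all moments of $\gamma$ are finite and equal those of $N(0,1)$. The normal law is determined by its moments, so $\nu$ is Lebesgue measure. Lemma 2 then gives $q_\mu=f$ everywhere, contradicting $\Pi<1$.

**Counting.** If $f-q_\mu$ has zeros $y_1,\dots,y_m$ only, then $\nu$ is carried by these points. Hence
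$$e^{\theta^2/2}q_\nu'(\theta)=\sum_{i\le m}c_i(y_i-\theta)e^{y_i\theta}$$
is a nonzero exponential polynomial with at most $2m-1$ real zeros. Given $k\ge2$ points of $Z$, the $k-2$ middle ones are local minima of $q_\nu$. Rolle's theorem supplies $k-1$ further critical points between them. Thus $2k-3\le2m-1$, that is, $k\le m+1$. ∎

### Proof of Theorem 2 (Identifiability)

We may assume $T^\circ\ne\emptyset$. Let $\mu_1\ne\mu_2$ be maximal. By Lemma 2, the pair $\nu$ and $\sigma=\mu_1-\mu_2$ satisfies the hypotheses of Lemma 1. So there is a point $y$ with
$$q_{\mu_1}(y)=q_{\mu_2}(y)=f(y),\qquad q_{\mu_1}'(y)\ne q_{\mu_2}'(y).$$
Since $f\ge\max(q_{\mu_1},q_{\mu_2})$,
$$f(y+s)+f(y-s)-2f(y)\ge s\,|q_{\mu_1}'(y)-q_{\mu_2}'(y)|+O(s^2)$$
as $s\downarrow0$. This contradicts Condition 1. ∎

### Proof of Theorem 3 (Consistency)

Let $P$ be the law of $Y_1$. We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, each of
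$$\sup_I\frac{P(I)-P_n(I)}{\sqrt{P(I)}},\qquad \sup_I\frac{P_n(I)-P(I)}{\sqrt{P_n(I)}}$$
is at most $2\sqrt{\{\log\mathbb S(2n)+\log(4/\eta)\}/n}$ with probability at least $1-\eta$. For intervals, $\mathbb S(2n)\le4n^2$. Taking $\eta=1/(2n^2)$ shows that
$$\sup_I\big|\sqrt{P_n(I)}-\sqrt{P(I)}\big|\le\varepsilon_n$$
with probability at least $1-n^{-2}$. By the Borel–Cantelli lemma, this holds almost surely for all large $n$.

On this event $\mathcal M(f)\subset\mathcal M_n$. Therefore $\hat\Pi_n\ge\Pi$, and
$$
\hat\mu_n(\mathbb R)\ge\Pi-\frac1n,\qquad \int_Iq_{\hat\mu_n}\le\big(\sqrt{P(I)}+2\varepsilon_n\big)^2\quad\text{for all }I.\tag{8}
$$
By (7), and (8) for half-lines, the sequence $\hat\mu_n$ is tight. Any weak limit point $\mu$ has mass at least $\Pi$ and satisfies $\int_Iq_\mu\le P(I)$ for all $I$. Hence $q_\mu\le f$, and Theorem 2 gives $\mu=\mu_f$. Convergence of the masses gives $\hat\Pi_n\to\Pi$. ∎

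### Proof of Theorem 4 (Number of peaks and rates)

Work on the event (8), with $n$ large. Constants may depend on $f$ and $\mathcal C$.

By Condition 2, a small peak fits at every $\theta\in\mathcal C$, so $T=\mathcal C$. Also $\beta=f-q_{\mu_f}$ is positive outside a compact set. Thus $\Pi<1$, the set $Z$ is finite, and $\nu$ is a finite measure with compact support. The function $q_\nu$ is entire and nonconstant. Hence, for some integer $m\ge1$ and $c_0>0$,
$$q_\nu(\theta)-1\ge c_0\operatorname{dist}(\theta,Z)^m\qquad(\theta\in\mathcal C).\tag{9}$$

**Localization.** Apply (8) to $[y-h,y+h]$ with $h=\varepsilon_n^{2/5}$, and put $e_n=\varepsilon_n^{4/5}$. The second derivatives of $f$ and $q_{\hat\mu_n}$ are locally bounded, uniformly in $n$. So, uniformly for $y$ within distance one of $\operatorname{supp}\nu$,
$$q_{\hat\mu_n}(y)\le f(y)+C\big(h^2+\varepsilon_nh^{-1/2}+\varepsilon_n^2h^{-1}\big)\le f(y)+Ce_n.\tag{10}$$
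Integrating against $\nu$ gives
$$\Pi-1/n\le\hat\mu_n(\mathbb R)\le\int q_\nu\,d\hat\mu_n\le\Pi+Ce_n.$$
This proves the rate for $\hat\Pi_n$. With (9) and Hölder's inequality, it also gives
$$\int\operatorname{dist}(\theta,Z)\,d\hat\mu_n\le C\eta_n,\qquad\eta_n=e_n^{1/m}.\tag{11}$$

**Weights.** Move the mass of $\hat\mu_n$ to the nearest points of $Z$, and call the result $\tilde\mu_n$. Put $\tau=\tilde\mu_n-\mu_f$. Since $\beta\ge0$ is $C^2$ and vanishes on $\operatorname{supp}\nu$, (10) and (11) yield
$$q_\tau(y+s)\le\beta(y+s)+C\eta_n\le C(s^2+\eta_n)\qquad(y\in\operatorname{supp}\nu,\ |s|\le1).$$
We also have $\int q_\tau\,d\nu=\tau(\mathbb R)\ge-1/n$. Taking $s=0$ therefore gives $\int|q_\tau|\,d\nu\le C\eta_n$. Taking $s=\pm\sqrt{\eta_n}$ and using $|q_\tau''|\le C$ gives $\sqrt{\eta_n}\,|q_\tau'(y)|\le|q_\tau(y)|+C\eta_n$. Consequently,
$$\int\big(|q_\tau|+|q_\tau'|\big)\,d\nu\le C\sqrt{\eta_n}.$$
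By Lemma 1, the left side is a norm on the finite-dimensional space of signed measures on $Z$. Hence $|\tau|(Z)\le C\sqrt{\eta_n}$.

**Extraction.** It follows that $\int\min_j|\theta-\theta_j|\,d\hat\mu_n\le C\sqrt{\eta_n}$. The interval $I_j=[\theta_j-r_n,\theta_j+r_n]$ has $\hat\mu_n$-mass $\alpha_j+O(\sqrt{\eta_n}/r_n)$. The mass outside these intervals is $O(\sqrt{\eta_n}/r_n)$, which is eventually below $r_n$.

Every window selected by Algorithm 1 must therefore meet an undeleted $I_j$. The corresponding $U$ contains that $I_j$ and meets no other. The loop continues as long as some $I_j$ remains, so each peak is output exactly once. The errors are $O(\sqrt{\eta_n}/r_n)$, and any $\kappa<1/(5m)$ works. ∎

### Proof of Theorem 5 (Exact recovery)

We need two inequalities for a linear combination $d$ of at most $N$ translates of $\phi$. The first is the Bernstein inequality of Erdélyi (2006), for the second derivative in $L^1$: there is an absolute constant $C_E$ such that
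$$\|d''\|_1\le C_EN\|d\|_1.\tag{12}$$
The second follows from the power sum method of Turán (1984).

**Lemma 3.** *If all centers lie in a compact interval $K$, then*
$$\int_{\operatorname{dist}(y,K)\ge4\sqrt N}|d(y)|\,dy\le\tfrac14\|d\|_1.$$

*Proof.* Translate so that $\max K=0$. Then $E(y)=d(y)/\phi(y)=\sum_{i\le N}a_ie^{\lambda_iy}$ with distinct $\lambda_i\le0$, where zero coefficients are allowed. Put $h=N^{-1/2}$ and $z_i=e^{\lambda_ih}\in(0,1]$.

For $k\ge N$, interpolate $z^k$ at the $z_i$ by a polynomial of degree less than $N$. Its Newton form is $\sum_{j<N}c_j\prod_{i\le j}(z-z_i)$, with divided differences $0\le c_j\le\binom kj$. The absolute values of its monomial coefficients thus sum to at most $\sum_{j<N}2^j\binom kj\le(2ek/N)^N$. It follows that
$$|E(y+kh)|\le(2ek/N)^N\sum_{j<N}|E(y+jh)|.$$
For $0\le y<h$ and $j<N$, we have $\phi(y+kh)/\phi(y+jh)\le e^{N/2-k^2/(2N)}$. Also $\log(2ex)+\frac12-\frac{x^2}2\le-x$ for $x\ge4$. Hence, for $k\ge4N$,
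$$|d(y+kh)|\le e^{-k}\sum_{j<N}|d(y+jh)|.$$
Integrating over $y\in[0,h)$ and summing over $k\ge4N$ bounds the right tail by $\|d\|_1/8$. The left tail is symmetric. ∎

**Reduction to finitely many competing peaks.** Let $S$ be the zero set of $f_{\rm bg}$, which is nonempty, and put $q_0=q_{\mu_0}$. Every $\mu\in\mathcal M(f)$ is supported in $K$. Under Condition 3(ii), this is because mass outside $K$ would make $q_\mu/q_0$ tend to infinity in one tail, whereas $q_\mu\le q_0$ on $S$. It therefore suffices to show that $\mu_0$ is the unique measure of largest mass in
$$\mathcal N=\{\mu\ge0\text{ on }K:\ q_\mu\le q_0\text{ on }S\}.$$

Let $D$ be the length of $K$. For nonzero $\mu$ on $K$, the quantity $(\log q_\mu)'(y)+y$ is a posterior mean and lies in $K$. So $\log(q_\mu/q_0)$ is $D$-Lipschitz. Define the continuous integrable function
$$\tilde f(y)=q_0(y)\exp\{(D+1)\operatorname{dist}(y,S)\}.$$
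Then $\mathcal N=\mathcal M(\tilde f)$ for the parameter set $K$, and every $\mu\in\mathcal N$ has $q_\mu<\tilde f$ off $S$. Theorem 1 applies to $\tilde f$ after normalization.

Suppose that $\mu\ne\mu_0$ is maximal for $\tilde f$, and put $d=q_0-q_\mu$. Then $d\not\equiv0$, $d\ge0$ on $S$, and $\int d\le0$.

The function $d$ has at most $2J$ zeros. If $\mu$ is carried by the $\theta_j$, then $d/\phi$ is a sum of $J$ exponentials and this is immediate. Otherwise,
$$\prod_{j\le J}(\partial_y-\theta_j)^2\,\frac{d}{\phi}=-\int\prod_{j\le J}(\theta-\theta_j)^2\,e^{\theta y-\theta^2/2}\,\mu(d\theta)<0,$$
and each first-order factor removes at most one zero, by Rolle's theorem.

Every zero of $\tilde f-q_\mu$ lies in $S$ and is a zero of $d$. By Theorem 1, $\mu$ consists of at most $2J+1$ atoms. So $d$ is a combination of at most $N=4J$ translates of $\phi$, with centers in $K$.

**Comparison of masses.** Put $\ell=c/\sqrt J$. A component $I$ of $\{d<0\}$ that comes within $8\sqrt J$ of $K$ lies inside a bump of length at most $\ell$. Since $d$ vanishes at both ends of $I$, the Green's function of $I$ gives $\int_I|d|\le(\ell^2/8)\int_I|d''|$. Using $\int d\le0$, Lemma 3 and (12),
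$$
\tfrac12\|d\|_1\le\int_{\{d<0\}}|d|\le\tfrac14\|d\|_1+\frac{\ell^2}8\|d''\|_1\le\Big(\frac14+\frac{C_Ec^2}2\Big)\|d\|_1.
$$
This is a contradiction for $c=1/(2\sqrt{C_E})$.

**Sharpness.** Take $\mathcal C=\mathbb R$ and $J\ge2$. The zeros of $\mathrm{He}_J$ have sum zero and sum of squares $J(J-1)$. If their smallest gap is $\Delta$, this sum of squares is at least $\Delta^2J(J^2-1)/12$. So there are zeros $\xi<\xi'$ with
$$\xi'-\xi\le\sqrt{12/(J+1)}<4/\sqrt J.$$
For small $\epsilon>0$, put
$$R(y)=\frac{\mathrm{He}_J(y)}{(y-\xi)(y-\xi')},\qquad p(y)=R(y)^2(y-\xi+\epsilon)(y-\xi'-\epsilon).$$
Since $\mathrm{He}_J$ is orthogonal to $R$,
$$\int p\,\phi=-\epsilon(\xi'-\xi+\epsilon)\int R^2\phi<0.$$

Now let $d(y)=p\big((e^{\eta y}-1)/\eta\big)\phi(y)$. For small $\eta>0$, dominated convergence gives $\int d<0$, and $\{d<0\}$ lies in a closed interval of length less than $4/\sqrt J$.

As a polynomial in $e^{\eta y}$, the function $d/\phi$ has degree $2J-2$, positive leading coefficient and only positive roots. Its coefficients therefore alternate strictly in sign. Since $e^{k\eta y}\phi(y)$ is a positive multiple of $\phi(y-k\eta)$, we obtain $d=q_{\mu_0}-q_\mu$ for positive measures $\mu_0$ and $\mu$. Here $\mu_0$ has $J$ atoms and $\mu(\mathbb R)>\mu_0(\mathbb R)$.

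Choose a smooth bump $\beta\ge\max(-d,0)$ of width less than $4/\sqrt J$, and rescale so that $f=q_{\mu_0}+\beta$ is a density. Condition 3(ii) holds and $q_\mu\le f$, so $\mu_0$ is not maximal. ∎
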